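# THE NUMBER OF ITERATIONS OF BLOCK SUBSPACE PURSUIT ON GAUSSIAN DATA, WITH A MATCHING LOWER BOUND FOR GREEDY PURSUITS

Claude

*Autonomous unpublished manuscript*

**Abstract–** Block Subspace Pursuit (BSP) is known to recover block-sparse signals in finitely many iterations. We determine this number up to an additive constant when the sampling matrix and the nonzero coefficients are independent Gaussians and there is no noise. Suppose that $K$ of $M$ blocks are nonzero, the block length $d$ is fixed, $M\ge CK$, and there are $L\ge CK\log^2(M/K)$ measurements, where $C$ depends on $d$. With probability tending to one as $K\to\infty$, BSP converges with order exactly $1+d/2$ and needs
$$\frac{\log\big(1+\log K/\log(L/K)\big)}{\log(1+d/2)}+O(1)$$
iterations. For bounded $L/K$, this replaces the known bound $O(\log K)$ by $\log\log K/\log(1+d/2)+O(1)$. The lower bound holds for every pursuit that keeps $O(K)$ blocks and selects among the $O(K)$ largest residual correlations. Hence no such method can save more than a constant number of iterations over BSP.

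**Keywords–** Subspace pursuit, block sparsity, iteration complexity, lower bound, Gaussian conditioning

## 1. INTRODUCTION

Compressed sensing asks for a sparse vector $x\in\mathbb R^N$ given $y=Dx$, where $D$ is an $L\times N$ sampling matrix. Subspace Pursuit (SP) [2], CoSaMP [3] and Hard Thresholding Pursuit (HTP) [4] repeatedly correlate a residual with the columns of $D$ and refit the signal on the most promising columns. Every iteration reads the whole matrix, so the number of iterations is a basic measure of cost.

When the nonzero entries fill $K$ blocks of length $d$, one can use mixed $l_2/l_1$ minimization [5], Block Orthogonal Matching Pursuit (BOMP) [6] or block CoSaMP [7]. Kamali, Aghabozorgi Sahaf, Doost Hooseini and Tadaion [1] introduced BSP. They proved that it terminates with the correct signal if the block restricted isometry constant of order $3K$ is below $0.1672$. On Gaussian data they also found it faster than SP and, in most cases, than BOMP. This raises two questions. How many iterations does the block structure save? Could another greedy rule save more?

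Later work has enlarged the admissible isometry constant for SP [8] and treated other block selection rules [9]. Arguments based on the restricted isometry property (RIP) give linear convergence. They yield $O(K)$ iterations for arbitrary signals, and $O(\log K)$ iterations when the nonzero magnitudes have polynomial range, as Gaussian coefficients do [2], [3], [10], [11]. For bounded $L/K$, the latter is the best bound we know for the Gaussian model.

In this paper both questions are answered, for fixed $d$, large $K$ and dimensions satisfying (1) below. The answer has a simple heuristic. If the correlations carry noise of size $\tau$, a fraction of about $\tau^d$ of the true blocks is small enough to be missed. These blocks carry a fraction of about $\tau^{d+2}$ of the energy, so the next noise level is about $\tau^{1+d/2}$. The difficulty is that the same matrix is used throughout, so the set of missed blocks depends on it.

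Sharp superlinear rates have been proved for other nonconvex problems when each iteration uses fresh data [12]. The state evolution of [13] allows the data to be reused, but assumes Lipschitz or smooth strongly convex updates. BSP makes discontinuous selections, and we must follow it until the last block is found.

We build on the Gaussian conditioning method of [14], [15]. Related conditioning was applied to a stagewise pursuit in [16]. Conditioning on a least-squares solution introduces a determinant, as in the Kac–Rice formula [17], and we show that it changes small probabilities only mildly. A vanishing perturbation removes degeneracies, in the spirit of [18]. The factor $a$ in Definition 2 is the degrees-of-freedom adjustment familiar from [19].

Section 2 gives the model and four lemmas. Section 3 describes BSP and the class of competing algorithms. Section 4 proves the main result. Section 5 compares the algorithms, and Section 6 concludes.

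## 2. BLOCK SPARSITY, BLOCK RIP AND GAUSSIAN MATRICES

### a) Block sparsity and the random model

Let $N=Md$. We write $v[j]$ for the $j$th block of a vector and $D[j]$ for the corresponding columns of $D$. For a set $B$ of blocks, $D_B$ is the corresponding submatrix and $\mathbb R^B\subseteq\mathbb R^N$ is the space of vectors supported on $B$. The projection of $v$ on this space is $v_B=P_Bv$. The projections on a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. Norms are Euclidean or operator norms, and logarithms are natural.

The support $T$ is a fixed set of $K$ blocks. The entries of $x$ on $T$ are independent $N(0,1)$ variables. The entries of $D$ are independent $N(0,1/L)$ variables, independent of $x$, and $y=Dx$.

The block length $d$ is fixed and $K$ is large. *With high probability* (w.h.p.) means with probability tending to one as $K\to\infty$, uniformly over the admissible $M$ and $L$. Except in Lemma 3 and Theorem 2, we assume
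$$M\ge C_0K,\qquad L\ge C_0K\log^2(M/K).\tag{1}$$
Put
$$\beta=1+\frac d2,\qquad \rho=\frac KL,\qquad \lambda=\sqrt{\log(eM/K)},\qquad \delta=C_1\lambda\sqrt\rho .$$

Constants $c,C,c_1,C_0,C_1,\dots$ are positive and depend only on $d$, unless stated otherwise. We take $C_1\ge2d$ large enough for Lemmas 1 and 4, and choose $C_0$ last. Since (1) gives $\lambda\delta\le2C_1/\sqrt{C_0}$, we may assume that $\delta$ is below any required constant and that
$$\lambda\le1/\delta,\qquad 2d\rho\le\delta\le\rho^{1/4}.\tag{2}$$

For $1\le|B|\le K$ define
$$\varphi(B)=\sqrt{p\log(e/p)},\qquad p=|B|/K,$$
and put $\varphi(\varnothing)=0$. This function increases with $|B|$ and is at most one.

### b) Block RIP

**Definition 1. (Block RIP and least squares)** The block restricted isometry constant $\delta_{3K}$ [5] is the maximum of $\|D_A^\top D_A-I\|$ over $|A|\le3K$. If $D_A$ has full column rank, $z(A)$ denotes the minimizer of $\|y-Dz\|$ over $z\in\mathbb R^A$. Its error, residual and correlation vector are
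$$e(A)=x-z(A),\qquad r(A)=De(A),\qquad g(A)=D^\top r(A).$$
Thus $g(A)=0$ on $A$, and $e(A)=x$ off $A$.

**Lemma 1. (Typical data)** The following hold w.h.p.

(i) $\delta_{3K}\le\delta$ and $\sqrt K/2\le\|x\|\le C\sqrt K$.

(ii) $\|x_B\|\ge c\sqrt K\,p^{1/2+1/d}/\log(e/p)$ for all nonempty $B\subseteq T$, where $p=|B|/K$.

(iii) $\|(D^\top y)_B\|\le\delta\varphi(B)\|x\|$ for all $B$ disjoint from $T$ with $|B|\le K$.

*Proof:* See Appendix A.

**Lemma 2. (Fitting and pruning)** Suppose that $\delta_{3K}\le\delta\le1/100$.

(i) If $|A|\le2K$, then $\|e(A)-x_{T\setminus A}\|\le2\delta\|x_{T\setminus A}\|$.

(ii) If $|U|=2K$ and $S\subseteq U$ indexes the $K$ largest blocks of $z(U)$, then $\|e(S)-e(U)\|\le3\delta\|x_{T\setminus U}\|$.

(iii) If $|S|,|B|\le K$ and $B$ is disjoint from $T\cup S$, then $\|g(S)_B\|\le\delta\|e(S)\|$.

*Proof:* These estimates are standard [1], [2]. See Appendix B.

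### c) Gaussian matrices

**Lemma 3. (Competing blocks)** For each integer $b\ge1$ there is $C=C(b,d)$ such that the following holds w.h.p. if $M\ge CK$. For every set $I$ with $|I|\le bK$ and every unit vector $u\in\operatorname{span}(D_{T\cup I})$, at least $bK$ blocks $i\notin T\cup I$ satisfy $\|D[i]^\top u\|\ge1/(2\sqrt L)$.

*Proof:* See Appendix C.

The next definition describes a least-squares step relative to the spaces $V$ and $R$ spanned by earlier errors and residuals.

**Definition 2. (Regular step)** Let $V\subseteq\mathbb R^N$ and $R=DV$ both have dimension $k$. Let $|A|\le2K$, with $D_A$ of full column rank. Put
$$h=P_V^\perp e(A),\qquad q=P_R^\perp r(A),\qquad a=1-d|A|/L.$$
We call $A$ *regular for* $(V,R)$ if
$$\|q\|\ge\|h\|/2,\tag{3}$$
$$\|(D^\top q-ah)_B\|\le\sqrt{k+1}\,\delta\,\varphi(B)\|h\|\qquad(B\subseteq T),\tag{4}$$
and, in the case $|A|=2K$,
$$\|(e(A)-v)_B\|\ge c_1\sqrt\rho\,\|h\|\qquad(v\in V,\ B\subseteq A,\ |B|=K).\tag{5}$$

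By (2), $1-\delta\le a\le1$. Put $k_*=\lceil10\log\log K\rceil$.

**Lemma 4. (One step under linear conditioning)** Fix $x$, a matrix $D^\circ$, subspaces $V$ and $R=D^\circ V$ of dimension $k\le k_*$, and a set $A$ with $|A|\le2K$. If $|A|=2K$, assume $x\in V$. Let $\gamma$ be the law of
$$D=P_RD^\circ+G,\qquad G=P_R^\perp\widetilde DP_V^\perp,\tag{6}$$
where $\widetilde D$ has independent $N(0,1/L)$ entries. Then the event that $D_A$ has full column rank and $A$ is not regular for $(V,R)$ has $\gamma$-probability at most $K^{-8}$.

*Proof:* See Appendix D.

## 3. THE BSP ALGORITHM AND GREEDY PURSUITS

We count the initialization of [1] as round 1, so that each round uses one multiplication by $D^\top$. Blocks are compared by their Euclidean norms, with ties broken by index.

**Algorithm 1. BSP [1]**

*Input:* $D,y,K,d$. *Initialize:* $S_0=\varnothing$.

*Round* $t=1,2,\dots$:

1. Let $\Delta_t$ index the $K$ largest blocks of $g(S_{t-1})$.
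2. Put $U_t=S_{t-1}\cup\Delta_t$.
3. Let $S_t\subseteq U_t$ index the $K$ largest blocks of $z(U_t)$.
4. If $t\ge2$ and $\|r(S_t)\|\ge\|r(S_{t-1})\|$, output $z(S_{t-1})$ and stop.

Note that $S_1=U_1$. Let $n_{\rm BSP}$ be the first $t$ with $S_t=T$. The following round triggers the stopping rule and returns $x$.

**Definition 3. (Greedy pursuit)** Fix an integer $b\ge1$. A *$b$-greedy pursuit* maintains a set of *opened* blocks, initially empty. It knows $y$, all columns of the opened blocks, and all correlation vectors computed so far. In round $t$ it proceeds as follows.

1. It chooses a set $I_t$ of at most $bK$ opened blocks and a vector $z_t\in\mathbb R^{I_t}$.
2. It computes $g_t=D^\top(y-Dz_t)$.
3. If the residual is nonzero, it may open any blocks $j$ for which fewer than $bK$ blocks $i\notin I_t$ have $\|g_t[i]\|>\|g_t[j]\|$.

All choices may be arbitrary measurable or randomized functions of what the pursuit knows. Its output must be supported on opened blocks.

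Until their residuals vanish, BSP, $K$-step BOMP, block HTP and block iterative hard thresholding are $1$-greedy, and block CoSaMP is $2$-greedy. The definition allows arbitrary fitting and pruning rules, unlimited memory and unlimited computation.

## 4. ANALYSIS OF THE NUMBER OF ITERATIONS

Define
$$n_*=\log_\beta\Big(1+\frac{\log K}{\log(L/K)}\Big).$$

**Theorem 1.** For every fixed $d\ge1$ there are constants $C_0,C,c$ with the following property. In the Gaussian model, under (1), w.h.p. BSP returns $x$ and
$$|n_{\rm BSP}-n_*|\le C .$$
Moreover, w.h.p., for all integers $1\le t\le n_*-C$,
$$(K/L)^{C\beta^t}\le\frac{\|x-z(S_t)\|}{\|x\|}\le(K/L)^{c\beta^t}.\tag{7}$$

The proof rests on three theorems. The first gives the lower bounds, for all greedy pursuits and under weaker assumptions.

**Theorem 2.** For fixed $b,d\ge1$ there is $C=C(b,d)$ with the following property. Consider any $b$-greedy pursuit in the Gaussian model with $M\ge CK$ and $L\ge2K$. W.h.p., for all integers $1\le t\le n_*-C$, at least $\sqrt K/2$ blocks of $T$ are unopened after round $t$. The part of $x$ on the unopened blocks has norm at least $(K/L)^{C\beta^t}\|x\|$.

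*Proof:* Let $W_t$ be the set of unopened blocks after round $t$, and put $X_t=\|x_{W_t}\|$. The sequence $X_t$ is nonincreasing. Choose orthonormal vectors $o_1,o_2,\dots$ so that the residual of round $t$ lies in $\operatorname{span}(o_1,\dots,o_t)$ and $o_t$ is determined before $g_t$ is computed.

We first describe the correlations of the unopened blocks. Condition on $x$, the internal randomness of the pursuit, $y$, the columns opened before round $t$, and $D^\top o_s$ for $s<t$. Put $Z_t=\mathbb R^{W_{t-1}}\cap x^\perp$. Each observation of $D$ is linear and is chosen from earlier observations. None involves the part of $D$ that maps $Z_t$ into $\{o_1,\dots,o_{t-1}\}^\perp$. That part therefore retains its Gaussian law, and $\sqrt L\,P_{Z_t}D^\top o_t$ is conditionally a standard Gaussian vector in $Z_t$.

Complete this vector by an independent standard Gaussian vector in $Z_t^\perp$, and call the result $\xi_t$. Then $\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^N$, independent of $x$. If $X_{t-1}>0$ and $v=x_{W_{t-1}}/X_{t-1}$, then
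$$D[j]^\top o_t=\frac{\xi_t[j]}{\sqrt L}+\kappa_t\frac{x[j]}{X_{t-1}}\quad(j\in W_{t-1}),\qquad \kappa_t=\langle Dv,o_t\rangle-\frac{\langle\xi_t,v\rangle}{\sqrt L}.\tag{8}$$
W.h.p., $|\kappa_t|\le\|D_T\|+\|(\xi_t)_T\|/\sqrt L\le\kappa$ for all $t\le n_*$, where $\kappa=\kappa(d)\ge1$.

We now define deterministic numbers recursively. Start from $f_0=1/2$ and put
$$\sigma_t=\frac{f_{t-1}\sqrt\rho}{5\kappa t}.$$
Call $j\in T$ *$t$-quiet* if $\sigma_t/2\le\|x[j]\|\le\sigma_t$ and $\|\xi_s[j]\|\le1/(5t)$ for all $s\le t$. These events are independent over $j$ and have a common probability
$$\pi_t\ge c\,\sigma_t^d(c/t)^{dt}.$$
Put $f_t=(\sigma_t/2)\sqrt{\pi_t/2}$.

The definitions give $\log(1/\sigma_1)\le C\log(L/K)$ and
$$\log(1/\sigma_{t+1})\le\beta\log(1/\sigma_t)+Ct^2\log(L/K).$$
Since $\sum t^2\beta^{-t}<\infty$, each of $\log(1/\sigma_t)$, $\log(1/\pi_t)$ and $\log(1/f_t)$ is at most $C\beta^t\log(L/K)$. If the constant in the theorem is large enough, it follows that $\pi_t\ge K^{-1/2}$ for $1\le t\le n_*-C$. By the Chernoff bound, w.h.p. there are at least $K\pi_t/2$ $t$-quiet blocks for every such $t$.

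Assume these events, the event of Lemma 3, and $\sqrt K/2\le\|x\|\le C\sqrt K$. We show by induction that $X_t\ge f_t\sqrt K$. This holds for $t=0$. Suppose that it holds for $t-1$, and let $j$ be $t$-quiet. If $j$ is unopened at the start of a round $s\le t$, then (8) gives
$$\|D[j]^\top o_{s'}\|\le\frac1{5t\sqrt L}+\frac{\kappa\sigma_t}{f_{t-1}\sqrt K}=\frac{2}{5t\sqrt L}\qquad(s'\le s).$$
Its correlation with the normalized residual of round $s$ is therefore at most $2/(5\sqrt L)$. By Lemma 3, at least $bK$ blocks outside $I_s$ have larger correlation, so $j$ cannot be opened.

Thus all $t$-quiet blocks belong to $W_t$. This gives $X_t\ge f_t\sqrt K$ and both assertions. ∎

We turn to the upper bound. Disregard the stopping rule for now, and list the sets on which BSP solves a least-squares problem:
$$(A_0,A_1,A_2,A_3,A_4,\dots)=(\varnothing,U_1,U_2,S_2,U_3,\dots).$$
Write $e_i=e(A_i)$ and $r_i=r(A_i)$, and put
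$$V_k=\operatorname{span}(e_0,\dots,e_k),\qquad R_k=DV_k,\qquad V_{-1}=R_{-1}=\{0\}.$$
Note that $e_0=x$. Let $h_k,q_k,a_k$ be the quantities of Definition 2 for $A_k$ and $(V_{k-1},R_{k-1})$.

Almost surely no ties occur before $T$ is found. To see this, fix $x$ and a set $A\not\supseteq T$ with $|A|\le 2K$. Given $D_A$, the vector $z(A)$ is a nondegenerate Gaussian vector in $\mathbb R^A$. Given $D_A$ and $y$, the vector $g(A)$ is a nondegenerate Gaussian vector on the hyperplane $\langle x,g\rangle=\|r(A)\|^2>0$ of $\mathbb R^{A^c}$. A nonzero quadratic form cannot vanish identically on a hyperplane that misses the origin. Hence the block norms of $z(A)$ on $A$ are distinct, as are those of $g(A)$ off $A$. In particular, $\Delta_t$ is disjoint from $S_{t-1}$ whenever $S_{t-1}\ne T$.

**Theorem 3.** W.h.p., for every $k\le k_*$ such that $r_0,\dots,r_{k-1}$ are linearly independent, $A_k$ is regular for $(V_{k-1},R_{k-1})$.

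*Proof:* Fix $x$ and $k$. The case $k=0$ is Lemma 4, so let $k\ge1$. Put $\Omega=\{\delta_{3K}\le\delta\}$. By Lemma 1, it suffices to bound by $K^{-3}$ the probability that $\Omega$ holds and the assertion fails at $k$. The proof has three stages.

*Stage 1: the conditional law for a perturbed run.* Let $\varepsilon>0$. For $1\le i<k$, replace the least-squares coefficients by
$$z_i=(D_{A_i}^\top D_{A_i})^{-1}(D_{A_i}^\top y+\varepsilon\zeta_i),$$
where the $\zeta_i$ are independent standard Gaussian vectors. Keep $z_0=0$. In the first two stages, the vectors $e_i=x-z_i$, $r_i=De_i$ and $g_i=D^\top r_i$, the sets $A_i$, and the spaces $V=V_{k-1}$ and $R=R_{k-1}$ all refer to this run. Its *transcript* is $(A_i,z_i,r_i,g_i)_{i<k}$, which determines $A_k$. Regularity of $A_k$ still refers to the exact fit on $A_k$.

Since $(g_i)_{A_i}=-\varepsilon\zeta_i$, the joint density of the sets and coefficients, given $D$, is
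$$\mathcal J(D)\prod_{i=1}^{k-1}\phi_\varepsilon\big((g_i)_{A_i}\big)\cdot\mathbf 1\{\text{the sets obey the selection rules}\},$$
$$\mathcal J(D)=\prod_{i=1}^{k-1}\det(D_{A_i}^\top D_{A_i}),$$
where $\phi_\varepsilon$ is the $N(0,\varepsilon^2I)$ density. In particular, $V$ and $R$ have dimension $k$ almost surely.

Every factor except $\mathcal J$ is a function of the transcript. For fixed sets and coefficients, condition the original Gaussian law first on the $De_i$ and then on the $D^\top r_i$. The result is the law $\gamma$ of (6), where $D^\circ$ is any matrix consistent with these values. By Bayes' formula, the law of $D$ given the transcript is
$$\mathcal J\,d\gamma\Big/\int\mathcal J\,d\gamma.\tag{9}$$

*Stage 2: removing the determinant.* If $\gamma(\Omega)=0$, the transcript contributes nothing to the probability in question. Otherwise choose $D^\circ\in\Omega$.

Let $u\in\mathbb R^{A_i}$ be a unit vector, with $i<k$. The vector $P_V^\perp u$ is supported on at most $3kK$ blocks, so $\|D^\circ P_V^\perp u\|^2\le2k\|P_V^\perp u\|^2$. Since $D^\circ V=R$,
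$$\tfrac12\le\|D^\circ u\|^2\le\|P_RD^\circ u\|^2+2k\|P_V^\perp u\|^2.$$
By (G1) in Appendix A, with $\gamma$-probability at least $3/4$ we have $\|Gw\|\ge\|w\|/2$ on all the spaces $P_V^\perp\mathbb R^{A_i}$, $i<k$. On that event,
$$\|Du\|^2\ge\|P_RD^\circ u\|^2+\tfrac14\|P_V^\perp u\|^2\ge\frac1{16k}.$$

Let $s_j$ denote singular values, and define
$$F(D)=2\sum_{i=1}^{k-1}\sum_j\log\max\Big\{s_j(D_{A_i}),\frac1{4\sqrt k}\Big\}.$$
Then $\mathcal J\le e^F$ everywhere, with equality on an event of $\gamma$-probability at least $3/4$. The vector of singular values is $1$-Lipschitz in the Frobenius norm. As a function of the standard Gaussian matrix $\sqrt L\widetilde D$, $F$ therefore has Lipschitz constant at most
$$8k^{3/2}\sqrt{2d\rho}\le k^{3/2}.$$

Let $\bar F$ be the $\gamma$-mean of $F$. By (G2) in Appendix A and Chebyshev's inequality,
$$\int\mathcal J^2d\gamma\le e^{2\bar F+2k^3},\qquad\int\mathcal J\,d\gamma\ge\tfrac12e^{\bar F-2k^{3/2}}.$$
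Lemma 4 and the Cauchy–Schwarz inequality now bound the probability, under (9), that $\Omega$ holds and $A_k$ is not regular by
$$2e^{k^3+2k^{3/2}}K^{-4}\le K^{-3}.$$
This bound does not depend on $\varepsilon$.

*Stage 3: removing the perturbation.* Fix the $\zeta_i$ and a matrix $D\in\Omega$ whose exact run has no ties and has independent $r_0,\dots,r_{k-1}$. For small $\varepsilon$, the two runs have the same sets $A_0,\dots,A_k$. The perturbed errors and residuals converge to the exact ones as $\varepsilon\to0$. By linear independence, so do the projections $P_V$ and $P_R$.

A violation of (3), (4) or (5) is a strict inequality, so it persists for small $\varepsilon$. Fatou's lemma transfers the bound $K^{-3}$ to the exact run. ∎

The rest of the argument is deterministic. We assume the events of Lemma 1 and Theorem 3 and the absence of ties, and use only indices up to $k_*$. The influence of past steps on a set $B\subseteq T$ is measured by
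$$\mu_k(B)=\|P_BP_{V_k}\|+\|P_BD^\top P_{R_k}\| .$$

Suppose that $r_0,\dots,r_{k-1}$ are independent, and let $v\in e_k+V_{k-1}$. Then $v=P_{V_{k-1}}v+h_k$ and $Dv=P_{R_{k-1}}Dv+q_k$. Hence (4) gives
$$\|(D^\top Dv-a_kv)_B\|\le\mu_{k-1}(B)\max\{\|P_{V_{k-1}}v\|,\|P_{R_{k-1}}Dv\|\}+\sqrt{k+1}\,\delta\varphi(B)\|v\|.\tag{10}$$

If $h_k\ne0$, then $r_0,\dots,r_k$ are independent by (3), and
$$\mu_k(B)\le\mu_{k-1}(B)+\frac{\|(h_k)_B\|}{\|h_k\|}+\frac{\|(D^\top q_k)_B\|}{\|q_k\|}.$$
Using (3), (4), $\|h_k\|\le\|v\|$ and $\|(h_k)_B\|\le\|v_B\|+\mu_{k-1}(B)\|v\|$, we obtain
$$\mu_k(B)\le\frac{4\mu_{k-1}(B)\|v\|+3\|v_B\|}{\|h_k\|}+2\sqrt{k+1}\,\delta\varphi(B).\tag{11}$$

Put $J_t=T\setminus U_t$ and $E_t=\|x_{J_t}\|$ for $t\ge1$, and $E_0=\|x\|$. Put $\lambda_1=1$, and $\lambda_t=\lambda$ for $t\ge2$.

**Theorem 4.** Let $t\ge1$, and let $k$ and $k'\le k_*$ be the positions of $U_t$ and $S_t$ in the list $(A_i)$. Suppose that $E_t>0$, that $r_0,\dots,r_{k-1}$ are independent, and that for some $\Lambda\ge\sqrt{k+2}$,
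$$\mu_{k-1}(J_t)\le\delta,\qquad\mu_{k-1}(B)\le\Lambda\varphi(B)+\|x_B\|/E_t\quad(B\subseteq T).\tag{12}$$
Then $r_0,\dots,r_{k'}$ are independent, and
$$\mu_{k'}(B)\le C\lambda_t\Big(\Lambda\varphi(B)+\frac{\|x_B\|}{\delta E_t}\Big)\qquad(B\subseteq T),\tag{13}$$
$$\|x_B\|\le2\|g(S_t)_B\|+C\delta\Lambda E_t\varphi(B)\qquad(B\subseteq T\setminus S_t).\tag{14}$$

*Proof:* Drop the subscript $t$ from $U,S,J,E$. Write $e=e(U)$ and $\nu(B)=\Lambda\varphi(B)+\|x_B\|/E$. The function $\nu$ is monotone under inclusion.

*Stage 1: the fit on $U$.* By (12), both $\|P_{V_{k-1}}x_J\|$ and $\|P_{R_{k-1}}Dx_J\|$ are at most $\delta E$. Lemma 2(i) then gives
$$\max\{\|P_{V_{k-1}}e\|,\|P_{R_{k-1}}De\|\}\le4\delta E,\qquad E/2\le\|h_k\|\le\|e\|\le2E.$$
By (10),
$$\|(g(U)-a_ke)_B\|\le6\delta E\nu(B).\tag{15}$$
Since $g(U)=0$ on $U$ and $e=x$ off $U$,
$$\|e_{B\cap U}\|\le12\delta E\nu(B),\qquad\|e_B\|\le2E\nu(B).\tag{16}$$
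Thus $r_0,\dots,r_k$ are independent, and (11) gives
$$\mu_k(B)\le C\nu(B).\tag{17}$$

If $t=1$, then $S=U$ and (17) implies (13). For $B\subseteq T\setminus S$, (15) gives $\|(g(S)-x)_B\|\le7\delta E\nu(B)$. Absorbing the term $7\delta\|x_B\|$ yields (14). From now on $t\ge2$, so $|U|=2K$ and $k'=k+1$.

*Stage 2: the fit on $S$.* Put $f=e(S)-e$. Then $f\in e_{k+1}+V_k$, and $\|f\|\le3\delta E$ by Lemma 2(ii). By (10) and (17),
$$\|(D^\top Df-a_{k+1}f)_B\|\le C\delta E\nu(B).\tag{18}$$
On $S$ we have $D^\top Df=g(S)-g(U)=0$. On $U\setminus S$ we have $f=x-e$, and off $U$ we have $f=0$. Hence (16) and (18) give
$$\|f_B\|\le\|x_B\|+C\delta E\nu(B).\tag{19}$$

Off $S$ we have $x=e+f$, and therefore
$$g(S)-x=(g(U)-a_ke)+(D^\top Df-a_{k+1}f)-(1-a_k)e-(1-a_{k+1})f.$$
On $B\subseteq T\setminus S$, each of the four terms has norm at most $C\delta E\nu(B)$. This gives (14) as before.

*Stage 3: pruning produces a new direction.* Write $e(S)=\theta e+v+h_{k+1}$ with $\theta\in\mathbb R$ and $v\in V_{k-1}$. On $U\setminus S$ we have $e(S)=x$, and $x\in V_{k-1}$. Applying (5) to $U\setminus S$ gives
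$$\|h_{k+1}\|\ge\|(\theta e+v-x)_{U\setminus S}\|\ge c_1|\theta|\sqrt\rho\,E/2.$$
On the other hand, $P_{V_{k-1}}^\perp e(S)=\theta h_k+h_{k+1}$ has norm at least $\|h_k\|-\|f\|\ge E/4$. Thus
$$E/4\le2|\theta|E+\|h_{k+1}\|\le C\|h_{k+1}\|/\sqrt\rho,$$
and so $\|h_{k+1}\|\ge c\delta E/\lambda$. In particular, $r_0,\dots,r_{k+1}$ are independent. Substituting this bound, (17) and (19) into (11), at index $k+1$ and with the vector $f$, gives (13). ∎

**Proof of Theorem 1.** The lower bounds follow from Theorem 2 with $b=1$. For the upper bounds put
$$\Lambda_t=C_3^{\,t}\lambda^{\max\{t-2,0\}},$$
where $C_3\ge2$ is chosen below. Then $\Lambda_t\ge\sqrt{2t+2}$ for $t\ge1$, which meets the size requirement of Theorem 4.

At $k=0$, inequalities (4) and (11) give
$$\|(D^\top y-x)_B\|\le\delta E_0\varphi(B),\qquad\mu_0(B)\le3\|x_B\|/E_0+2\delta\varphi(B).\tag{20}$$
Hence (14) holds for $t=0$ with $\Lambda_0=1$. By Lemma 2 we also have, for all $t$,
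$$E_t\le\|e(S_t)\|\le(1+5\delta)E_t.\tag{21}$$

*Step 1: the blocks missed in the next round.* Suppose that $E_t>0$ and that (14) holds at round $t$ with $\Lambda=\Lambda_t$. If $t\ge1$, suppose also that $|T\setminus S_t|\le K/2$. Put $g=g(S_t)$ and $\eta_t=\varphi(J_{t+1})$. No block of $g$ in $J_{t+1}$ is larger than a block in $\Delta_{t+1}$.

If $t=0$, then $|\Delta_1\setminus T|=|J_1|$, and Lemma 1(iii) gives $\|g_{J_1}\|\le\delta E_0\eta_0$. If $t\ge1$, then $|\Delta_{t+1}\setminus T|\ge K/2$, and Lemma 2(iii) gives
$$\|g_{J_{t+1}}\|\le\sqrt{2|J_{t+1}|/K}\;\delta\|e(S_t)\|\le3\delta E_t\eta_t.$$
In both cases, (14) with $B=J_{t+1}$ yields, for a constant $C_2\ge1$,
$$E_{t+1}\le C_2\delta\Lambda_tE_t\eta_t=\sqrt K\,\tau_t\eta_t,\qquad\text{where }\tau_t=C_2\delta\Lambda_tE_t/\sqrt K.\tag{22}$$

If $p=|J_{t+1}|/K>0$, comparison with Lemma 1(ii) gives $p\le C\tau_t^d\log^{3d/2}(e/p)$. Suppose that $\tau_t$ is below a small constant. Either $p\le\tau_t^d$, or $\log(e/p)\le d\log(e/\tau_t)$. In both cases,
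$$\eta_t\le C\tau_t^{d/2}\log^{d+1}(e/\tau_t)\le\tau_t^{0.49}.\tag{23}$$
Finally, (22) implies
$$\tau_{t+1}\le C_2\delta\Lambda_{t+1}\tau_t\eta_t.\tag{24}$$

*Step 2: the induction.* We verify the hypotheses of Step 1 and Theorem 4 in successive rounds, for as long as $E_t>0$ and $t\le k_*/2$.

Initially $\tau_0\le C\delta$, so $\eta_0\le C\delta^{0.49}$ and $E_1\le C_2\delta\eta_0E_0$. By (20),
$$\mu_0(J_1)\le(3C_2+2)\delta\eta_0\le\delta,$$
and (12) holds at round 1.

Suppose that (12) and the hypotheses of Step 1 hold at a round $t\ge1$, and that $E_{t+1}>0$. If $C_3$ is large enough, (13) and (22) give
$$\mu_{k'}(B)\le\tfrac12\Lambda_{t+1}\big(\varphi(B)+\eta_t\|x_B\|/E_{t+1}\big).$$
Thus (12) holds at round $t+1$ provided that $\Lambda_{t+1}\eta_t\le\delta$. By (23), it is enough that $u_t=\Lambda_{t+1}\tau_t^{0.49}$ is at most $\delta$.

From (24) we get $\tau_1\le C\delta^{2.49}$, and hence $u_1\le C\delta^{1.22}\le\delta^{1.2}$. For $t\ge1$, (24) and $\lambda\le1/\delta$ give
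$$\tau_{t+1}\le C_2\delta u_t\tau_t,\qquad u_{t+1}\le C_3\lambda(C_2\delta u_t)^{0.49}u_t\le C\delta^{-0.51}u_t^{1.49}.$$
Since $1.1\times0.49>0.51$ and $\delta$ is small, it follows that $u_{t+1}/\delta^{1.1}\le(u_t/\delta^{1.1})^{1.49}$. Inductively,
$$u_t\le\delta^{\,1.1+0.1\cdot1.49^{t-1}}\le\delta.\tag{25}$$

The other hypotheses propagate as well. The numbers $\tau_t$ decrease. Since $\Lambda_t\eta_t\le1$, including at $t=0$, (22) gives $E_{t+1}\le C_2\delta E_t$. By (21), $\|x_{T\setminus S_{t+1}}\|\le C\delta\sqrt K$, so Lemma 1(ii) gives $|T\setminus S_{t+1}|\le K/2$. This closes the induction.

By (21) and the block RIP, $E_t/2\le\|r(S_t)\|\le2E_t$. The residual therefore decreases strictly until it vanishes, and the stopping rule does not act prematurely.

*Step 3: the exact order.* While $E_t>0$, put $\ell_t=\log(1/\tau_t)$. We have $\tau_t\le u_{t-1}$ for $t\ge2$, and $\tau_0,\tau_1\le\sqrt\delta$. So (25) gives the preliminary bound
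$$\ell_t\ge c\,1.49^t\log(1/\delta).\tag{26}$$

Now insert the first inequality of (23) into (24), and use $\Lambda_{t+1}\le\delta^{-2(t+1)}$. Together with (26), this gives
$$\ell_{t+1}\ge\beta\ell_t-(d+1)\log(1+\ell_t)-C(t+1)\log(1/\delta)\ge\beta\ell_t\,(1-C\,1.2^{-t}).$$
From some index $t_0(d)$ onwards, the product of the factors $1-C\,1.2^{-t}$ is at least $1/2$. Using (26) up to $t_0$, and then (2), we conclude that
$$\ell_t\ge c\beta^t\log(L/K).\tag{27}$$
By (21)–(23), $\|e(S_t)\|/\|x\|\le4\tau_{t-1}^{1.49}\le\tau_{t-1}$. This proves the upper bound in (7).

If $E_{t+1}>0$, then $\eta_t\ge K^{-1/2}$, and (23) forces $\ell_t\le2\log K$. By (27), $t\le n_*+C$. Since $n_*\le2.5\log\log K+C$, this bound is reached well before $t=k_*/2$. Hence $E_t=0$ for some $t\le n_*+C$. At the first such round $T\subseteq U_t$, so $z(U_t)=x$ and $S_t=T$. ∎

## 5. COMPARISON OF THE ALGORITHMS

The experiments in [1] compare running times. The theorems give the following comparisons of iteration counts in the Gaussian model.

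A) *BSP and SP.* On the same data, SP with sparsity $Kd$ is BSP with block length one. Theorem 1 applies to it with $(K,M)$ replaced by $(Kd,Md)$. Hence, under (1) with $C_0$ large enough, and if $L/K=K^{o(1)}$,
$$\frac{n_{\rm SP}}{n_{\rm BSP}}\longrightarrow\frac{\log(1+d/2)}{\log(3/2)}\qquad\text{in probability}.$$
Table 1 evaluates this limit for the block lengths used in [1].

**Table 1. Asymptotic iteration counts when $L/K$ is bounded and (1) holds**

| Block length $d$ | Order $\beta$ | Limit of $n_{\rm BSP}/\log\log K$ | Limit of $n_{\rm SP}/n_{\rm BSP}$ |
|---|---|---|---|
| 1 | 1.5 | 2.47 | 1 |
| 2 | 2 | 1.44 | 1.71 |
| 5 | 3.5 | 0.80 | 3.09 |
| 8 | 5 | 0.62 | 3.97 |

B) *BSP and other greedy pursuits.* BOMP needs at least $K$ rounds. For fixed $b$, under (1) with $C_0=C_0(b,d)$, every $b$-greedy pursuit needs at least $n_{\rm BSP}-C(b,d)$ rounds w.h.p. Within this class, changing the step size, the fitting method, the pruning rule or the number of candidates saves at most a constant number of rounds.

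## 6. CONCLUSION

For noiseless Gaussian data with fixed block length and dimensions satisfying (1), BSP converges with order exactly $1+d/2$. Its iteration count is $n_*+O(1)$, which is optimal up to an additive constant among the pursuits of Definition 3.

The upper bound assumes $L\ge C_0K\log^2(M/K)$. This has the order required by the block RIP when $M/K$ is bounded, and one extra logarithm otherwise. The constants are not optimized, so nothing is claimed at the small sizes simulated in [1]. Those simulations also normalize the columns of $D$, whereas our entries are independent. Finally, the lower bound does not cover methods outside Definition 3, such as convex programming.

## APPENDIX A. PROOF OF LEMMA 1

The paper uses three standard facts.

**(G1)** [20] Consider an $n\times m$ matrix with independent $N(0,1)$ entries. With probability at least $1-2e^{-u^2/2}$, it maps every unit vector to a vector whose norm lies between $\sqrt n-\sqrt m-u$ and $\sqrt n+\sqrt m+u$.

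**(G2)** [21] A $\kappa$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\kappa^2/2}$ for all real $s$. In particular, its variance is at most $\kappa^2$, and each tail beyond distance $\kappa u$ from the mean has probability at most $e^{-u^2/2}$.

**(G3)** [22] Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, and let $P$ be a fixed orthogonal projection of rank $m$. For $0<s<1$, $\mathbb P(\|P\theta\|^2\le sm/n)\le(es)^{m/2}$.

Let $w$ be a centered Gaussian vector with covariance at most $\sigma^2I$, and let $Q$ be a set of $n\ge K$ blocks. Apply (G2) to $\|w_B\|$ with $u^2=30s\log(en/s)$, where $s=|B|$. There are at most $(en/s)^s$ subsets of size $s$. A union bound shows that, with probability at least $1-K^{-10}$,
$$\|w_B\|\le C\sigma\sqrt{|B|\log(en/|B|)}\qquad(\varnothing\ne B\subseteq Q).\tag{A.1}$$

(i) There are at most $e^{3K\lambda^2}$ sets of $3K$ blocks. Apply (G1) to each, with $u=\sqrt{8K}\lambda$. This gives $\delta_{3K}\le C\lambda\sqrt\rho$ w.h.p. The bounds on $\|x\|$ follow from the law of large numbers.

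(ii) For $j\in T$ we have $\mathbb P(\|x[j]\|\le\theta)\le\theta^d$. Define $\theta_s$ by
$$\theta_s^d=\frac{s/K}{2e\log(eK/s)}.$$
The probability that at least $s$ blocks of $T$ have norm at most $\theta_s$ is at most $(2\log(eK/s))^{-s}$. The sum over $1\le s\le K$ tends to zero by dominated convergence. Hence, w.h.p., every $s$-element subset of $T$ contains at least $s/2$ blocks of norm above $\theta_{\lceil s/2\rceil}$. This implies (ii).

(iii) Given $x$ and $D_T$, the entries of $D^\top y$ off $T$ are independent $N(0,\|y\|^2/L)$ variables. Apply (A.1), together with $\|y\|\le2\|x\|$ from (i) and the inequality $\log(eM/s)\le\lambda^2\log(eK/s)$ for $s\le K$. ∎

## APPENDIX B. PROOF OF LEMMA 2

If $A$ and $B$ are disjoint and $|A|+|B|\le3K$, then $\|D_A^\top D_B\|\le\delta$. This proves (iii).

Put $J=T\setminus A$. The vector $e(A)-x_J$ is supported on $A$, where it equals $-(D_A^\top D_A)^{-1}D_A^\top Dx_J$. Its norm is at most $\delta\|x_J\|/(1-\delta)$, which proves (i).

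For (ii), the set $U\setminus T$ has at least $K$ blocks, while $U\setminus S$ indexes the $K$ smallest blocks of $z(U)$ in $U$. By (i),
$$\|z(U)_{U\setminus S}\|\le\|z(U)_{U\setminus T}\|\le2\delta\|x_{T\setminus U}\|.$$
The vector $Dz(S)$ is the projection of $Dz(U)$ on $\operatorname{span}(D_S)$. Therefore
$$\|D(z(U)-z(S))\|\le\|Dz(U)_{U\setminus S}\|.$$
Applying the block RIP to both sides proves (ii). ∎

## APPENDIX C. PROOF OF LEMMA 3

Fix sets $I$ and $I'$ of at most $bK$ blocks each. If $M/K$ is large, there are $n\ge M/2$ blocks outside $T\cup I\cup I'$, and $\operatorname{span}(D_{T\cup I})$ has dimension at most $(b+1)Kd\le n/16$.

The first columns of these $n$ blocks are independent of that span. By (G1), except with probability $2e^{-M/64}$, their inner products with any unit vector $u$ in the span have sum of squares at least $n/(4L)$. One of these blocks then satisfies $\|D[i]^\top u\|\ge1/(2\sqrt L)$.

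For large $M/K$, the number of pairs $(I,I')$ is at most $(eM/(bK))^{2bK}\le e^{M/128}$. So w.h.p. the preceding conclusion holds for all pairs. If the lemma failed for some $I$ and $u$, we could take $I'$ to be the set of blocks outside $T\cup I$ that meet the threshold, and obtain a contradiction. ∎

## APPENDIX D. PROOF OF LEMMA 4

By (6), $q=Gh$ and $D^\top q=G^\top q$. Define
$$H=P_V^\perp(\mathbb R^A+\operatorname{span}x),\qquad H'=\mathbb R^A\cap V^\perp\cap\big((D^\circ)^\top R\big)^\perp .$$
Then $h\in H$ and $H'\subseteq H$. Let $H''$ be the orthogonal complement of $H'$ in $H$. These spaces are deterministic, and
$$d|A|-2k\le\dim H'\le d|A|,\qquad\dim H''\le2k+1.$$

*Proof of (3).* The map $G:V^\perp\to R^\perp$ has independent $N(0,1/L)$ entries in orthonormal bases, and $\dim H\le2dK+1$. By (G1), except with probability $2e^{-cK}$, its singular values on $H$ lie in $[1/2,2]$. This gives (3).

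*Proof of (4).* Let $G_0$ be the restriction of $G$ to $H'$. Let $\Pi$ be the projection on the orthogonal complement of $GH'$ in $R^\perp$. Its rank $L'=L-k-\dim H'$ satisfies $|L'-aL|\le k$.

For $u\in H'$ we have $Du=Gu$, so the normal equations give $\langle Gu,Gh\rangle=0$. Write $h=h'+h''$ with $h'\in H'$ and $h''\in H''$. Then
$$h'=-G_0^\dagger Gh'',\qquad q=\Pi Gh''.\tag{D.1}$$
Consequently $D^\top q-ah=\Psi h''$, where
$$\Psi u=G^\top\Pi Gu-au+aG_0^\dagger Gu .$$

Fix a unit vector $u\in H''$. The vector $Gu$ is independent of $G_0$. The vector $\Psi u$ lies in $V^\perp$ and has three orthogonal components.

- Its component in $H'$ is $aG_0^\dagger Gu$. Given $G_0$, this is centered Gaussian, with covariance at most $(4/L)I$ whenever $\|G_0^\dagger\|\le2$.
- Its component along $u$ is $(\|\Pi Gu\|^2-a)u$. The variable $L\|\Pi Gu\|^2$ is chi-squared with $L'$ degrees of freedom. Except with probability $K^{-10}$, this component has norm at most $C\sqrt{(\log K)/L}$. That is at most $C\sqrt\rho\,\varphi(B)$ for every nonempty $B\subseteq T$.
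- Its remaining component is the projection of $G^\top\Pi Gu$ on the orthogonal complement of $H'+\operatorname{span}u$ in $V^\perp$. Given $G_0$ and $Gu$, this is centered Gaussian, with covariance at most $(4/L)I$ whenever $\|Gu\|\le2$.

By (A.1), except with probability $CK^{-10}$, we have $\|(\Psi u)_B\|\le C\sqrt\rho\,\varphi(B)$ for all $B\subseteq T$. Apply this to an orthonormal basis of $H''$. By the Cauchy–Schwarz inequality,
$$\|(\Psi h'')_B\|\le C\sqrt{2k+1}\,\sqrt\rho\,\varphi(B)\|h''\|,$$
however $h''$ depends on $G$. This is (4) if $C_1$ is large enough.

*Proof of (5).* Let $|A|=2K$, so that $\dim H'\ge K$. Given $G_0$, the restriction of $(I-\Pi)G$ to $H''$ is a Gaussian matrix with $\dim H'$ rows and at most $2k+1$ columns. By (G1), except with probability $2e^{-cK}$, its singular values are at least $\sqrt\rho/2$. By (D.1),
$$2\|h'\|\ge\|G_0h'\|=\|(I-\Pi)Gh''\|\ge\sqrt\rho\,\|h''\|/2.$$
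Hence
$$\|h'\|\ge\sqrt\rho\,\|h\|/5.\tag{D.2}$$

Let $O$ be an orthogonal map of $H'$, extended by the identity on $(H')^\perp$. It fixes $x\in V$ and preserves $\mathbb R^A$, and $DO$ has the same law as $D$. Replacing $D$ by $DO$ preserves the rank of $D_A$ and replaces $e(A)$ by $O^\top e(A)$. Hence, conditionally on full column rank and $h'\ne0$, the direction of $h'$ is uniform in $H'$.

For $B\subseteq A$ with $|B|=K$, put $H_B=H'\cap\mathbb R^B$. Its dimension is at least $dK-2k$, which exceeds both $K/2$ and $\frac13\dim H'$. By (G3), the probability that $\|P_{H_B}h'\|<\|h'\|/300$ is at most $10^{-K}$. There are at most $4^K$ choices of $B$.

Since $H_B\subseteq\mathbb R^B$ is orthogonal to $V$ and to $H''$, we obtain, outside an event of probability $0.4^K$,
$$\|(e(A)-v)_B\|\ge\|P_{H_B}(e(A)-v)\|=\|P_{H_B}h'\|\ge\|h'\|/300$$
for all such $B$ and all $v\in V$. Together with (D.2), this proves (5) with $c_1=1/1500$.

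The total failure probability is at most $C(k+1)K^{-10}\le K^{-8}$. ∎
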